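\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{array}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\J}{\mathcal J}
\newcommand{\Tr}{{\mathsf T}}

\title{A Projection Proof of the Exponential-Integrator Error Bound for Reverse-Time Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Nakano's total-variation bound for the exponential integrator of a reverse-time diffusion with linear-plus-bounded forward drift. Translating the forward path shows that the score at a later time is the conditional expectation of the score at an earlier time plus an It\^o integral. Pythagoras' theorem then bounds each score increment by a difference of Fisher informations plus a multiple of the elapsed time, and these bounds telescope. The score is never differentiated, and no transition density is estimated. We obtain the full theorem, with explicit constants, and remove three of its hypotheses: the kernel estimates, the reverse-score closure, and the bound on the gradient of the divergence of the drift.
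\end{abstract}

\noindent\textbf{Keywords.}
Score-based sampling, exponential integrators, Fisher information, integration by parts, time reversal.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification.}
65C30, 60H35, 60H07.

\section{Introduction}

\subsection{Background}

A score-based sampler~\cite{ho,song} runs a diffusion backward in time and holds an estimate of the score fixed over each step. Girsanov's theorem reduces its discretization error to the mean-square change of the true score within a step~\cite{chen}. Estimating this change is the main difficulty.

For Ornstein--Uhlenbeck (OU) dynamics, this has been done by stochastic localization~\cite{benton} and by computing the It\^o differential of the score~\cite{conforti}. Nakano~\cite{nakano} carries out a computation of the second kind for a class of nonlinear drifts. He bounds the Fisher information using estimates on the transition kernel, differentiates the Fokker--Planck equation to obtain a backward stochastic differential equation (BSDE) for the score, and proves an energy estimate up to both endpoints. The kernel estimates and the endpoint limits are hypotheses of his theorem and must be checked for each model. Here one conditional-expectation identity replaces these steps.

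\subsection{The class of forward dynamics}

As in~\cite{nakano}, the forward process solves
\begin{equation}\label{eq:forward}
 dX_t=f(t,X_t)\,dt+\sigma(t)\,dW_t,\qquad f(t,x):=A(t)x+b(t,x),\qquad X_0\sim\mu_{data}.
\end{equation}
The field $b$ and its Jacobian are bounded, $a:=\sigma\sigma^\Tr$ is uniformly elliptic, and the data have finite Fisher information and second moment. The variance-preserving (VP) and variance-exploding (VE) models are special cases with $b=0$.

\subsection{Our contribution}

\noindent\textbf{(a) Error bounds for the discrete-time sampler.}
Theorem~\ref{thm:main} and Corollary~\ref{cor:main} contain the main estimate of~\cite{nakano} and its end-to-end form (Theorem~4 and Corollary~1 there). They hold without Assumptions~1 and~2 of that paper and without its bound on $\nabla\operatorname{div}b$. The first-order rate for exact scores and smooth densities~\cite[Theorem~5]{nakano} is a separate result, which we do not revisit.

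\noindent\textbf{(b) Analytical mechanism.}
Let $p_t$ be the density of $X_t$, and put $S_t:=\nabla\log p_t(X_t)$ and $\J(t):=\E|S_t|^2$. Translating the path by a constant vector gives, for $s<t$,
\[
 S_t=\E[S_s+N_t-N_s\mid X_t],
\]
where $N$ is an It\^o integral with bounded integrand. By Pythagoras' theorem,
\[
 \E|S_s+N_t-N_s-S_t|^2=\J(s)-\J(t)+\E|N_t-N_s|^2.
\]
The last term is $O(t-s)$. So this one equation bounds both the Fisher information and the score increments, and the increment bounds telescope over any grid. A second choice of translation gives the reverse-time equation, so we do not need to quote a time-reversal theorem.

\noindent\textbf{Positioning.}
The only earlier proof we know for this class is the one in~\cite{nakano}. The information-theoretic analyses of Reeves and Pfister~\cite{reeves} and Wainwright~\cite{wainwright} are short, but they use a Gaussian channel, which is unavailable for nonlinear $b$. Table~\ref{tab:comparison} compares the arguments.

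Most of our ingredients are known. Lemma~\ref{lem:shift} is an integration-by-parts formula in the tradition of Bismut~\cite{bismut}. We prove it by the change-of-measure coupling of Wang~\cite[Theorem~3.1]{wang}, who treats a fixed initial point; see also~\cite{altschuler}. Ni~\cite[Theorems~5 and~11]{ni} obtains the resulting score formula, including the initial score, in discrete time and for smooth bounded coefficients. For $f=0$ the projection identity goes back to Stam~\cite{stam} and Blachman~\cite{blachman}. The reverse-time equation and its derivation by integration by parts are classical~\cite{follmer,haussmann,millet,pardoux}. The Girsanov comparison follows~\cite{chen,nakano}, and telescoping arguments appear for linear dynamics in~\cite{conforti,reeves}. What we add is the use of the two-time projection to bound score increments under a nonlinear drift (Theorem~\ref{thm:fisher}).

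\begin{table}[tb]
\centering
\caption{How the discretization error is controlled.}
\label{tab:comparison}
\footnotesize
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.22\linewidth}>{\raggedright\arraybackslash}p{.33\linewidth}>{\raggedright\arraybackslash}p{.37\linewidth}@{}}
\hline
Work & Forward dynamics & Method\\
\hline
Conforti et al.~\cite{conforti} & OU and kinetic OU & It\^o differential of the score\\
Reeves--Pfister~\cite{reeves} & Gaussian channel & mutual information and mean-square estimation error\\
Nakano~\cite{nakano} & linear plus bounded, with kernel and closure hypotheses & two score representations, a BSDE, and its energy estimate\\
This paper & linear plus bounded & path translation and Pythagoras' theorem\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Notation and standard tools.}
We write $(\nabla f)_{ij}=\partial_{x_j}f_i$ and $D_{TV}(\mu,\nu)=\sup_G|\mu(G)-\nu(G)|$. Relative entropy is $D_{KL}$, and Pinsker's inequality reads $D_{TV}\le\sqrt{D_{KL}/2}$. Besides It\^o integration and the basic theory of Lipschitz stochastic differential equations (SDEs), we use two textbook results~\cite[Sections~3.3 and~3.5]{karatzas}. By L\'evy's theorem, a continuous martingale starting at zero with quadratic variation $tI_d$ is a Brownian motion. By Girsanov's theorem, if $\gamma$ is progressively measurable and $\int_0^T|\gamma|^2du$ is bounded, then $W-\int_0^\cdot\gamma\,du$ is a Brownian motion under the probability measure with density $\exp(\int_0^T\gamma\cdot dW-\frac12\int_0^T|\gamma|^2du)$.

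\section{Setting and structural identities}\label{sec:setup}

Let $X$ be the $\R^d$-valued solution of~\eqref{eq:forward} on $[0,T]$. Here $W$ is an $m$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions, and $X_0$ is $\mathcal F_0$-measurable. The next two conditions are in force throughout.

\medskip
\noindent\textbf{Data condition.}
\begin{enumerate}
\item[(D)] The law $\mu_{data}$ has a weakly differentiable density $p_0$, and both
$M_2:=\E|X_0|^2$ and $J_1:=\int_{\{p_0>0\}}|\nabla p_0|^2/p_0\,dx$ are finite.
\end{enumerate}

\noindent\textbf{Coefficient condition.}
\begin{enumerate}
\item[(F$_0$)] The functions $A$ and $\sigma$ are measurable, $b(t,\cdot)$ is $C^1$, and, for finite constants with $\lambda_0>0$,
\begin{gather*}
 \|A(t)\|_{\mathrm{op}}\le M_A,\qquad \lambda_0I_d\preceq a(t)\preceq\Lambda_0I_d,\\
 |b|\le R_0,\qquad \|\nabla b\|_{\mathrm{op}}\le L_b,\qquad |b(t,x)-b(s,x)|\le L_{b,t}|t-s|.
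\end{gather*}
\end{enumerate}
Up to changing $A$ on a null set, this is condition (F) of~\cite{nakano} without the requirement $G_b:=\sup|\nabla\operatorname{div}b|<\infty$.

After replacing $W$ by the Brownian motion $\int_0^\cdot a^{-1/2}\sigma\,dW$, we may assume that $m=d$ and $\sigma=a^{1/2}$. This changes neither $X$ nor the sampler. Since $b$ is bounded, Girsanov's theorem makes the law $\mu_t$ of $X_t$ equivalent to the corresponding law for $b=0$. Hence $\mu_t$ has a density $p_t$.

If $p_t$ is weakly differentiable, put $S_t:=\nabla\log p_t(X_t)$ and $\J(t):=\E|S_t|^2$, where $\nabla\log p_t$ means $\nabla p_t/p_t$. Otherwise put $\J(t):=\infty$. Thus $\J(0)=J_1$. A weak gradient vanishes almost everywhere on $\{p_t=0\}$, so $\J(t)<\infty$ implies $\nabla p_t\in L^1$. Finally, set
\[
 N_t:=\int_0^t\nabla f(u,X_u)^\Tr\sigma(u)^{-1}\,dW_u,\qquad
 \kappa:=\sup_{u,x}\tr\big(\nabla f^\Tr a^{-1}\nabla f\big)(u,x)\le\frac{d(M_A+L_b)^2}{\lambda_0}.
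\]
The It\^o isometry gives $\E|N_t-N_s|^2\le\kappa(t-s)$.

\begin{lem}[Translation of the path]\label{lem:shift}
Let $0\le s<t\le T$ with $\J(s)<\infty$, and let $k:[s,t]\to\R^d$ be deterministic and Lipschitz. Then, for $\chi\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:shift}
 \E[k_t\cdot\nabla\chi(X_t)]
 =-\E\Big[\chi(X_t)\Big(k_s\cdot S_s+\int_s^tk_u\cdot dN_u-\int_s^t\sigma(u)^{-1}\dot k_u\cdot dW_u\Big)\Big].
\end{equation}
\end{lem}
\begin{proof}
For $u\in[s,t]$, put
\begin{align*}
 \gamma_u^\varepsilon&:=\sigma(u)^{-1}\big[f(u,X_u+\varepsilon k_u)-f(u,X_u)-\varepsilon\dot k_u\big],\\
 \mathcal E_u^\varepsilon&:=\exp\Big(\int_s^u\gamma_r^\varepsilon\cdot dW_r-\frac12\int_s^u|\gamma_r^\varepsilon|^2dr\Big).
\end{align*}
Then $|\gamma^\varepsilon|\le c|\varepsilon|$ for a constant $c$. On $[s,t]$, the process $X+\varepsilon k$ solves the forward equation with $dW$ replaced by $dW-\gamma^\varepsilon du$. The measure $\mathcal E_t^\varepsilon\PP$ agrees with $\PP$ on $\mathcal F_s$. Girsanov's theorem and uniqueness in law therefore give
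\begin{equation}\label{eq:finite_shift}
 \E\big[\mathcal E_t^\varepsilon\,\chi(X_t+\varepsilon k_t)\big]=\int g(x)\,p_s(x-\varepsilon k_s)\,dx,
\end{equation}
where $g(x)$ is the mean of $\chi$ at time $t$ for the solution started from $x$ at time $s$.

We differentiate at $\varepsilon=0$. Since $g$ is bounded and $p_s\in W^{1,1}$, the right side has derivative $-\int g\,k_s\cdot\nabla p_s\,dx$. By the Markov property this equals $-\E[\chi(X_t)\,k_s\cdot S_s]$. On the left, $\E|\mathcal E_u^\varepsilon-1|^2\le e^{c^2\varepsilon^2T}-1\to0$, and $\gamma^\varepsilon/\varepsilon$ converges boundedly to $\sigma^{-1}(\nabla f\,k-\dot k)$. By the It\^o isometry,
\[
 \frac{\mathcal E_t^\varepsilon-1}{\varepsilon}
 =\int_s^t\mathcal E_u^\varepsilon\,\frac{\gamma_u^\varepsilon}{\varepsilon}\cdot dW_u
 \longrightarrow\int_s^tk_u\cdot dN_u-\int_s^t\sigma(u)^{-1}\dot k_u\cdot dW_u
 \quad\text{in }L^2.
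\]
The product rule in~\eqref{eq:finite_shift} now gives~\eqref{eq:shift}.
\end{proof}

\begin{prop}[The score as a projection]\label{prop:score}
We have $\J(t)\le J_1+\kappa t$ on $[0,T]$, and
\begin{equation}\label{eq:projection}
 S_t=\E[S_s+N_t-N_s\mid X_t],\qquad 0\le s<t\le T.
\end{equation}
\end{prop}
\begin{proof}
Suppose $\J(s)<\infty$ and take $k$ constant in~\eqref{eq:shift}. The resulting identity says that $p_t$ has the weak gradient $p_t(y)\,\E[S_s+N_t-N_s\mid X_t=y]$, which is~\eqref{eq:projection}. By (D) this applies to $s=0$, so $\J(t)\le\E|S_0+N_t|^2\le J_1+\kappa t$. It therefore applies to every $s$.
\end{proof}

We fix a jointly Borel version of $\nabla\log p_t(y)$, for instance by taking limits of mollifications of $p_t$ and $\nabla p_t$. Then
\[
 V_t:=W_t+\int_0^t\sigma(u)S_u\,du
\]
is a continuous square-integrable process.

\begin{prop}[Projection of the noise]\label{prop:noise}
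For $0\le s<t\le T$ and bounded measurable deterministic $h:[s,t]\to\R^d$,
\begin{equation}\label{eq:noise}
 \E\Big[\int_s^th_u\cdot dV_u\Bigm|X_t\Big]=0.
\end{equation}
\end{prop}
\begin{proof}
Take $k_u=\int_s^u\sigma(r)h_r\,dr$. The left side of~\eqref{eq:shift} equals $-\E[\chi(X_t)\,k_t\cdot S_t]$, so
\[
 k_t\cdot S_t=\E\Big[\int_s^tk_u\cdot dN_u-\int_s^th_u\cdot dW_u\Bigm|X_t\Big].
\]
Since $k_s=0$, the first integral is $\int_s^t\dot k_u\cdot(N_t-N_u)\,du$. By~\eqref{eq:projection}, we may replace $N_t-N_u$ by $S_t-S_u$ under the conditional expectation. The terms $k_t\cdot S_t$ cancel, and~\eqref{eq:noise} remains.
\end{proof}

\section{Fisher information estimate}\label{sec:fisher}

Put
\[
 \bar J:=\sup_{0<t\le T}\J(t)\le J_1+\kappa T,\qquad
 K:=\min\big\{\kappa,\ M_A\bar J+dL_b^2/\lambda_0\big\}.
\]
The first entry of the minimum is enough for the convergence rate. The second lets us compare our bound with that of~\cite{nakano} term by term.

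\begin{thm}[Score increments]\label{thm:fisher}
Assume \textup{(D)} and \textup{(F$_0$)}. For $0\le s<t\le T$,
\begin{equation}\label{eq:increment}
 \E|S_t-S_s|^2\le2\big(\J(s)-\J(t)\big)+4K(t-s).
\end{equation}
\end{thm}
\begin{proof}
The identity $S_t=\E[S_s+U-H\mid X_t]$ holds for each of the following pairs:
\begin{enumerate}
\item[(i)] $U=N_t-N_s$ and $H=0$;
\item[(ii)] $U=\int_s^t\nabla b(u,X_u)^\Tr\sigma(u)^{-1}dW_u$ and $H=\int_s^tA(u)^\Tr S_u\,du$.
\end{enumerate}
For (i) this is~\eqref{eq:projection}. The two values of $U-H$ differ by $\int_s^tA^\Tr\sigma^{-1}dV$, whose conditional mean is zero by~\eqref{eq:noise}.

In both cases $U$ is orthogonal to $S_s$, and $\E[S_t\cdot(S_s+U)]=\J(t)+\E[S_t\cdot H]$. Expanding the square,
\[
 \E|S_s+U-S_t|^2=\J(s)-\J(t)+\E|U|^2-2\E[S_t\cdot H].
\]
Since $|S_s-S_t|^2\le2|S_s+U-S_t|^2+2|U|^2$, it follows that
\[
 \E|S_t-S_s|^2\le2\big(\J(s)-\J(t)\big)+4\big(\E|U|^2-\E[S_t\cdot H]\big).
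\]
By the It\^o isometry and the Cauchy--Schwarz inequality, the last bracket is at most $\kappa(t-s)$ in case (i), and at most $(dL_b^2/\lambda_0+M_A\bar J)(t-s)$ in case (ii).
\end{proof}

\section{Discrete-time sampler and convergence analysis}\label{sec:sampler}

\subsection{Reverse-time SDE}

Set $X_t^*:=X_{T-t}$, $Y_t:=S_{T-t}$ and $W_t^*:=V_{T-t}-V_T$. Let $\mathcal G_t$ be the completed $\sigma$-field generated by $X_t$ and the increments of $W$ on $[t,T]$. These data determine $X$ on $[t,T]$. Hence $(\mathcal G_{T-t})_{0\le t\le T}$ is a filtration to which $X^*$, $Y$ and $W^*$ are adapted.

\begin{prop}[Time reversal]\label{prop:reverse}
The process $W^*$ is a Brownian motion for this filtration, and
\begin{equation}\label{eq:reverse}
 dX_t^*=\big[-f(T-t,X_t^*)+a(T-t)Y_t\big]\,dt+\sigma(T-t)\,dW_t^*.
\end{equation}
\end{prop}
\begin{proof}
The increments of $W$ after $t$ are independent of $\mathcal F_t$. For $s<t$, \eqref{eq:noise} therefore gives
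$\E[V_t-V_s\mid\mathcal G_t]=\E[V_t-V_s\mid X_t]=0$. So $W^*$ is a continuous martingale. It differs from $W_{T-t}-W_T$ by a process of finite variation, so its quadratic variation is $tI_d$ and L\'evy's theorem applies. Finally, \eqref{eq:reverse} is the equation $dX=(f-aS)\,du+\sigma\,dV$ integrated over $[T-t,T]$. Reversing time in the last integral is valid because $\sigma$ is deterministic: it is immediate for step functions and extends by $L^2$ approximation.
\end{proof}

\subsection{Exponential-integrator scheme}

Take a grid $0=t_0<\dots<t_n=T$ with steps $\Delta_i:=t_{i+1}-t_i$ and largest step $\Delta_{\max}$. Let $\mathbf s_1,\dots,\mathbf s_n:\R^d\to\R^d$ be Borel score estimates. Given a Brownian motion $B$ and an independent initial value, the sampler solves, on $[t_i,t_{i+1}]$,
\begin{equation}\label{eq:sampler}
 d\hat X_t=\big[-A(T-t)\hat X_t-b(T-t_i,\hat X_{t_i})+a(T-t)\,\mathbf s_{i+1}(\hat X_{t_i})\big]dt+\sigma(T-t)\,dB_t.
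\end{equation}
Each step is a linear equation. The solution is thus determined pathwise by $\hat X_0$ and $\int_0^\cdot\sigma(T-u)\,dB_u$, and variation of constants gives exactly the Gaussian recursion in~\cite[(10)]{nakano}. We denote the law of $\hat X_T$ by $\hat\mu_\rho$ when $\hat X_0\sim\rho$.

\subsection{Score and discretization error}

For $t\in[t_i,t_{i+1})$, write $\tau_n(t):=t_i$ and
\[
 \theta_{t_i}:=Y_{t_i}-\mathbf s_{i+1}(X_{t_i}^*),\qquad
 \Delta_t^b:=b(T-t_i,X_{t_i}^*)-b(T-t,X_t^*).
\]
The error terms of~\cite{nakano} are
\begin{gather*}
 L_{\mathrm{rev}}:=\frac1T\sum_{i=0}^{n-1}\Delta_i\,\E|\theta_{t_i}|^2,\qquad
 R_{\mathrm{score}}:=4\Lambda_0\sum_{i=0}^{n-1}\Delta_i\,\E|\theta_{t_i}|^2=4\Lambda_0TL_{\mathrm{rev}},\\
 R_{\mathrm{disc}}:=2\lambda_0^{-1}\,\E\int_0^T|\Delta_t^b|^2dt+4\Lambda_0\,\E\int_0^T|Y_t-Y_{\tau_n(t)}|^2dt.
\end{gather*}
We also use the constants
\[
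 C_f:=R_0+M_Ae^{M_AT}\big(\sqrt{M_2}+R_0T+\sqrt{d\Lambda_0T}\big),\qquad C_X:=2d\Lambda_0+2TC_f^2.
\]

\begin{thm}[Main estimate]\label{thm:main}
Assume \textup{(D)}, \textup{(F$_0$)} and $L_{\mathrm{rev}}<\infty$. On every grid,
\begin{equation}\label{eq:tv}
 D_{TV}(\mu_{data},\hat\mu_{\mu_T})\le\tfrac12\sqrt{R_{\mathrm{score}}+R_{\mathrm{disc}}}
\end{equation}
and
\begin{equation}\label{eq:disc}
 R_{\mathrm{disc}}\le\Delta_{\max}\big\{8\Lambda_0(J_1+2KT)+4\lambda_0^{-1}L_b^2C_XT\big\}
 +4\lambda_0^{-1}L_{b,t}^2T\Delta_{\max}^2.
\end{equation}
In particular, for a constant $C$ depending only on $J_1,M_2,M_A,R_0,\Lambda_0$ and $T$,
\begin{equation}\label{eq:disc_C}
 R_{\mathrm{disc}}\le C\Delta_{\max}\big\{\Lambda_0[J_1+M_AT\bar J]+\lambda_0^{-1}L_b^2T\big\}
 +C\lambda_0^{-1}L_{b,t}^2T\Delta_{\max}^2.
\end{equation}
\end{thm}

Theorem~4 of~\cite{nakano} asserts~\eqref{eq:tv}, the identity $R_{\mathrm{score}}=4\Lambda_0TL_{\mathrm{rev}}$, and
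\begin{align*}
 R_{\mathrm{disc}}\le{}&C\Delta_{\max}\big\{\Lambda_0[J_1+(1+M_A+L_b)T\bar J+TG_b^2]+\lambda_0^{-1}L_b^2(1+\bar J)T\big\}\\
 &+C\Lambda_0\big[(M_A+L_b)^2\bar J+G_b^2\big]T\Delta_{\max}^2+C\lambda_0^{-1}L_{b,t}^2T\Delta_{\max}^2.
\end{align*}
The right side is that of~\eqref{eq:disc_C} with nonnegative terms added, and its constant may depend on all six parameters above~\cite[Remark~2]{nakano}. So Theorem~\ref{thm:main} implies that result in full.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step 1 (freezing the score).
Put $\Gamma(t):=2\J(T-t)+4Kt\ge0$. Theorem~\ref{thm:fisher} states that $\E|Y_t-Y_s|^2\le\Gamma(t)-\Gamma(s)$ for $s<t$. In particular $\Gamma$ is nondecreasing, and
\begin{equation}\label{eq:telescope}
 \E\int_0^T|Y_t-Y_{\tau_n(t)}|^2dt
 \le\sum_{i=0}^{n-1}\Delta_i\big(\Gamma(t_{i+1})-\Gamma(t_i)\big)
 \le\Delta_{\max}(2J_1+4KT).
\end{equation}

Step 2 (freezing the drift).
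Gr\"onwall's inequality for $\|X_t\|_{L^2}$ gives $\|f(t,X_t)\|_{L^2}\le C_f$. The forward equation then gives $\E|X_t-X_s|^2\le C_X|t-s|$, so
\[
 \E|\Delta_t^b|^2\le2L_b^2C_X\Delta_{\max}+2L_{b,t}^2\Delta_{\max}^2.
\]
Together with~\eqref{eq:telescope}, this proves~\eqref{eq:disc}. Inserting $K\le M_A\bar J+dL_b^2/\lambda_0$ yields~\eqref{eq:disc_C} with $C=16+16d\Lambda_0+4C_X$. The dimension can be eliminated from $C$, because integration by parts gives $d=-\E[X_0\cdot S_0]\le\sqrt{M_2J_1}$.

Step 3 (change of measure).
By~\eqref{eq:reverse}, $X^*$ solves~\eqref{eq:sampler} with $dB_t$ replaced by $dW_t^*+\eta_t\,dt$, where
\[
 \eta_t:=\sigma(T-t)^{-1}\Delta_t^b+\sigma(T-t)\big(Y_t-Y_{\tau_n(t)}\big)+\sigma(T-t)\,\theta_{\tau_n(t)}.
\]
The inequality $|x+y+z|^2\le2|x|^2+4|y|^2+4|z|^2$ shows that
$\E\int_0^T|\eta_t|^2dt\le R:=R_{\mathrm{score}}+R_{\mathrm{disc}}<\infty$. For $\ell>0$, define
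\[
 \zeta:=T\wedge\inf\Big\{t:\int_0^t|\eta_u|^2du\ge\ell\Big\},\qquad
 \frac{d\QQ}{d\PP}:=\exp\Big(-\int_0^\zeta\eta_u\cdot dW_u^*-\frac12\int_0^\zeta|\eta_u|^2du\Big).
\]
Then $D_{KL}(\PP\,\|\,\QQ)=\frac12\E\int_0^\zeta|\eta_u|^2du\le R/2$. Under $\QQ$, the process $B_t:=W_t^*+\int_0^{t\wedge\zeta}\eta_u\,du$ is a Brownian motion independent of $X_0^*$, and $X_0^*$ still has law $\mu_T$. Solve~\eqref{eq:sampler} with this $B$ and $\hat X_0=X_0^*$. Then $\hat X_T$ has law $\hat\mu_{\mu_T}$ under $\QQ$, and it equals $X_T^*=X_0$ on $\{\zeta=T\}$. By the inequalities of Markov and Pinsker,
\[
 D_{TV}(\mu_{data},\hat\mu_{\mu_T})\le\PP(\zeta<T)+D_{TV}(\PP,\QQ)\le R/\ell+\tfrac12\sqrt R.
\]
Letting $\ell\to\infty$ proves~\eqref{eq:tv}.
\end{proof}

\subsection{End-to-end convergence bounds}

An arbitrary initial law is handled by contraction, as in~\cite{nakano}.

\begin{cor}[Total variation convergence]\label{cor:main}
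Under the hypotheses of Theorem~\ref{thm:main}, every probability measure $\nu$ on $\R^d$ satisfies
\begin{align*}
 D_{TV}(\mu_{data},\hat\mu_\nu)
 &\le D_{TV}(\nu,\mu_T)+\tfrac12\sqrt{R_{\mathrm{score}}+R_{\mathrm{disc}}}\\
 &\le\sqrt{D_{KL}(\nu\,\|\,\mu_T)+\tfrac12(R_{\mathrm{score}}+R_{\mathrm{disc}})}.
\end{align*}
\end{cor}
\begin{proof}
The map $\rho\mapsto\hat\mu_\rho$ is given by a Markov kernel, so $D_{TV}(\hat\mu_\nu,\hat\mu_{\mu_T})\le D_{TV}(\nu,\mu_T)$. Adding~\eqref{eq:tv} gives the first inequality. The second follows from Pinsker's inequality and $(x+y)^2\le2x^2+2y^2$.
\end{proof}

\section{Specializations}

To apply the bounds to a model, one now checks only (D) and (F$_0$). For example, $b(x)=|\sin x|^{3/2}$ is admissible in dimension one, although $G_b=\infty$. For the two standard linear models the constants are as follows.

\begin{cor}[VP and VE bounds]
Assume \textup{(D)} and $L_{\mathrm{rev}}<\infty$. Let $b=0$ and $a(t)=\beta(t)I_d$, where $\beta$ is measurable and $0<\beta_{\min}\le\beta\le\beta_{\max}<\infty$. On every grid,
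\[
 D_{TV}(\mu_{data},\hat\mu_\nu)\le D_{TV}(\nu,\mu_T)
 +\sqrt{\beta_{\max}TL_{\mathrm{rev}}+\beta_{\max}\Delta_{\max}(2J_1+c)},
\]
where $c=d\beta_{\max}T$ in the VP case $A=-\frac12\beta I_d$, and $c=0$ in the VE case $A=0$.
\end{cor}
\begin{proof}
We have $\kappa\le d\beta_{\max}/4$ in the VP case and $\kappa=0$ in the VE case. Use $K\le\kappa$ and $L_b=L_{b,t}=0$ in~\eqref{eq:disc}, and apply Corollary~\ref{cor:main}.
\end{proof}

This recovers the score and discretization terms of~\cite[Corollaries~2 and~3]{nakano}. It needs no piecewise continuity of the schedule and, in the VP case, neither a uniform grid nor the restriction $n\ge\beta_{\max}$.

\section{Conclusion}

The half-order bound for the exponential integrator follows from the projection identity~\eqref{eq:projection}, Pythagoras' theorem, and a telescoping sum. These steps use one derivative of the data density and one derivative of the drift. Whether the kernel and closure hypotheses follow from the coefficient conditions is left open in~\cite[Remark~6]{nakano}. We have not answered that question, but the error bound no longer depends on it.

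\begin{thebibliography}{99}

\bibitem{altschuler}
J.~M.~Altschuler and S.~Chewi,
\emph{Shifted composition II: shift Harnack inequalities and curvature upper bounds},
arXiv:2401.00071.

\bibitem{benton}
J.~Benton, V.~De~Bortoli, A.~Doucet, and G.~Deligiannidis,
\emph{Nearly $d$-linear convergence bounds for diffusion models via stochastic localization},
in Proc.\ ICLR, 2024.

\bibitem{bismut}
J.-M.~Bismut,
\emph{Large Deviations and the Malliavin Calculus},
Birkh\"auser, Boston, 1984.

\bibitem{blachman}
N.~M.~Blachman,
\emph{The convolution inequality for entropy powers},
IEEE Trans.\ Inform.\ Theory, 11 (1965), pp.~267--271.

\bibitem{chen}
S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~Zhang,
\emph{Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions},
in Proc.\ ICLR, 2023.

\bibitem{conforti}
G.~Conforti, A.~Durmus, and M.~Gentiloni Silveri,
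\emph{KL convergence guarantees for score diffusion models under minimal data assumptions},
SIAM J.\ Math.\ Data Sci., 7 (2025), pp.~86--109.

\bibitem{follmer}
H.~F\"ollmer,
\emph{Time reversal on Wiener space},
in Stochastic Processes: Mathematics and Physics, Lecture Notes in Math.\ 1158, Springer, 1986, pp.~119--129.

\bibitem{haussmann}
U.~G.~Haussmann and E.~Pardoux,
\emph{Time reversal of diffusions},
Ann.\ Probab., 14 (1986), pp.~1188--1205.

\bibitem{ho}
J.~Ho, A.~Jain, and P.~Abbeel,
\emph{Denoising diffusion probabilistic models},
in Proc.\ NeurIPS, 2020.

\bibitem{karatzas}
I.~Karatzas and S.~E.~Shreve,
\emph{Brownian Motion and Stochastic Calculus},
Springer, 2nd ed., 1991.

\bibitem{millet}
A.~Millet, D.~Nualart, and M.~Sanz,
\emph{Integration by parts and time reversal for diffusion processes},
Ann.\ Probab., 17 (1989), pp.~208--238.

\bibitem{nakano}
Y.~Nakano,
\emph{Exponential-integrator error bounds for reverse-time diffusions},
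arXiv:2406.01320, revised version.

\bibitem{ni}
A.~Ni,
\emph{Divergence-kernel formulas for scores of random dynamical systems},
arXiv:2507.04035.

\bibitem{pardoux}
E.~Pardoux,
\emph{Grossissement d'une filtration et retournement du temps d'une diffusion},
in S\'eminaire de Probabilit\'es XX, Lecture Notes in Math.\ 1204, Springer, 1986, pp.~48--55.

\bibitem{reeves}
G.~Reeves and H.~D.~Pfister,
\emph{Information-theoretic proofs for diffusion sampling},
arXiv:2502.02305.

\bibitem{song}
Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon, and B.~Poole,
\emph{Score-based generative modeling through stochastic differential equations},
in Proc.\ ICLR, 2021.

\bibitem{stam}
A.~J.~Stam,
\emph{Some inequalities satisfied by the quantities of information of Fisher and Shannon},
Inform.\ and Control, 2 (1959), pp.~101--112.

\bibitem{wainwright}
M.~J.~Wainwright,
\emph{Denoising growth complexity: data geometry and certified schedules for diffusion sampling},
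arXiv:2607.26285.

\bibitem{wang}
F.-Y.~Wang,
\emph{Integration by parts formula and shift Harnack inequality for stochastic equations},
Ann.\ Probab., 42 (2014), pp.~994--1019.

\end{thebibliography}
\end{document}
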